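\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\dhat}{\hat d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the convergence of pursuit learning in teams:\\ a step-size threshold of order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single pursuit learning automaton finds its best action if its tuning parameter behaves like $c/t$ with $0<c<1$. The same schedule has been proposed for teams of automata that share a reward and do not communicate. We show that, for $n$ automata with two actions each, convergence is governed by the product $nc$. If $nc<1/2$, the team converges almost surely to a Nash equilibrium in every generic game. If $nc$ exceeds an absolute constant, there is an open set of games in which it oscillates forever with positive probability. For every $c>0$, a large team can fail even when each member has a strictly dominant action. Among schedules for which $t\lambda_t$ has a limit, those that work in all teams are exactly the ones with $t\lambda_t\to0$ and $\sum_t\lambda_t=\infty$.
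\end{abstract}

\section{Introduction}
\label{S:intro}

A learning automaton chooses among finitely many actions and adjusts its choice probabilities according to the rewards it receives \citep{nt89}. Estimator algorithms \citep{ts85} base this adjustment on the average reward that each action has earned. The best known is \emph{pursuit learning}, which moves the probability vector a fraction $\lambda$ of the way towards the action with the highest average \citep{rs96}. \citet{mt12} found a gap in the early convergence proofs, and established convergence of one automaton under the schedule
\begin{equation}
\label{eq:lambda}
\lambda_t=1-\theta^{1/t}=c/t+O(t^{-2}),\qquad c=-\ln\theta\in(0,1).
\end{equation}
Absorbing and discretized versions with a fixed parameter were analyzed later \citep{z14,z20}.

Many applications use a \emph{team} of automata. Each member chooses one coordinate of a joint action, all receive the same reward, and none observes the others. The best one can expect in general is a Nash equilibrium. Teams using the direct reward-inaction algorithm were analyzed by \citet{spt94}. The faster pursuit algorithm was brought to this setting by \citet{tmm11}, whose convergence analysis is the origin of the vanishing schedule \eqref{eq:lambda}. The natural question is whether a schedule that is safe for one automaton is safe for a team and, if not, how much slower a team has to be.

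We answer this up to a constant factor for teams of two-action automata. Convergence holds when $c<1/(2n)$, however small the payoff differences are (Theorem~\ref{thm:conv}). It fails on an open set of games when $c\geq K_0/n$, for an absolute constant $K_0$ (Theorem~\ref{thm:sharp}). So no value of $\theta$ in \eqref{eq:lambda} works for all teams. The failure does not require a difficult coordination problem. It occurs in games where each automaton has a strictly dominant action and the reward probability is nearly the fraction of automata that use theirs (Theorem~\ref{thm:dom}). This leads to a characterization of the schedules that work for teams of every size and with any number of actions (Theorem~\ref{thm:all}).

Section~\ref{S:pl} describes the algorithm and explains why the usual arguments do not decide the question. Section~\ref{S:analysis} contains the results and the main proofs, and Section~\ref{S:discuss} describes what remains open.

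\section{Decentralized pursuit learning}
\label{S:pl}

\subsection{Notation and the algorithm}
\label{SS:notation}

There are $n$ automata, and automaton $i$ has a finite action set $A_i$. A \emph{game} is a function $d:A_1\times\cdots\times A_n\to(0,1)$. When the joint action $a$ is played, the whole team receives reward $1$ with probability $d(a)$, and reward $0$ otherwise. Each automaton runs pursuit learning as if it were alone, with deterministic parameters $\lambda_t\in(0,1)$; see Algorithm~\ref{algo:pl}.

\begin{algorithm}[ht]
\smallskip
\begin{enumerate}
\item Let each $\pi_i(0)$ be uniform on $A_i$. Choose any initial estimates and set $t=1$.
\item
\begin{enumerate}
\item Independently for each $i$, draw $\alpha_i(t)$ from $\pi_i(t-1)$. Observe the common reward $X(t)$, which is Bernoulli with mean $d(\alpha(t))$.
\item For each action $a$ that automaton $i$ has tried, let $\dhat_{ia}(t)$ be the average reward over the iterations in which $i$ played $a$. Let the \emph{leader} $m_i(t)$ maximize $\dhat_{ia}(t)$ over $A_i$, with ties broken in any way.
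\item Set $\pi_i(t)=(1-\lambda_t)\pi_i(t-1)+\lambda_t e_{m_i(t)}$, where $e_a$ is the point mass at $a$.
\end{enumerate}
\item Increase $t$ by one and repeat Step 2.
\end{enumerate}
\caption{\bf-- Decentralized Pursuit Learning.}
\label{algo:pl}
\end{algorithm}

Write $F(\pi)$ for the expected reward when the actions are drawn independently from $\pi=(\pi_1,\ldots,\pi_n)$. In a \emph{two-action game}, every $A_i$ is $\{0,1\}$, and we identify $\pi_i$ with the probability $p_i$ of action $1$. Then $F$ is a multilinear polynomial in $p$, and we put
\[
\Delta_i=\partial F/\partial p_i,\qquad u_i=F+(1-p_i)\Delta_i.
\]
Thus $u_i$ is the current expected reward of action $1$ for automaton $i$, and $\Delta_i$ is its advantage over action $0$.

\subsection{Convergence and equilibrium}
\label{SS:conv}

A profile $\pi$ is an \emph{equilibrium} if no automaton can raise $F$ by changing only its own probabilities. An action is \emph{strictly dominant} if it is strictly better than the automaton's other actions whatever the rest of the team does. If every automaton has such an action, the equilibrium is unique and optimal. Convergence to it in probability is then the team version of the $\eps$-optimality studied by \citet{mt12}.

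\begin{definition}
A two-action game is \emph{generic} if the following set is at most countable:
\[
\mathcal R=\{p\in[0,1]^n: p_i(1-p_i)\Delta_i(p)=0\text{ for all }i\}.
\]
\end{definition}

The set $\mathcal R$ consists of the critical points of $F$ on the open faces of the cube. Adding $\sum_i b_ia_i$ to $d(a)$ adds $\sum_i b_ip_i$ to $F$. By Sard's theorem, for almost every $b$ this makes each critical point nondegenerate, and hence isolated in its face. So Lebesgue-almost every game is generic. A game with strictly dominant actions is also generic, because $\mathcal R$ then contains only vertices.

\subsection{Existing convergence arguments}
\label{SS:old}

Proofs for one automaton show that each estimate approaches a fixed reward probability. In a team there is no fixed target. The standard remedy is to separate two time scales \citep{borkar97}. In the actor-critic schemes of \citet{lc06} and \citet{das26}, the estimates are given faster step sizes than the strategies, so that they track current payoffs. \citet{ay17} instead freeze the strategies during long estimation phases. The difficulty of doing without such devices is familiar from independent Q-learning \citep{cb98}.

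Under \eqref{eq:lambda} there is no separation. Between iterations $t$ and $2t$, both the probabilities and the sample averages can change by an amount of order one. The estimates therefore lag behind the current payoffs. They are also confounded: an action looks good if it happened to be played more often while the team was doing well. \citet{bm22} study a related effect in games with conflicting interests. Below, lag and confounding appear as separate terms of one identity, and we determine when confounding can sustain an oscillation. No result of \citet{tmm11} is used.

\section{Analysis of pursuit learning in teams}
\label{S:analysis}

\subsection{Two preliminary results}
\label{SS:prelim}

Consider a two-action game and suppose $t\lambda_t\to c\in(0,\infty)$. Let $\hat q_i(t)$, $\hat h_i(t)$ and $\hat v(t)$ be the averages of $\alpha_i$, $\alpha_iX$ and $X$ over the first $t$ iterations. The sample covariance
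\[
\hat C_i=\hat h_i-\hat q_i\hat v=\hat q_i(1-\hat q_i)(\dhat_{i1}-\dhat_{i0})
\]
determines the leader whenever it is nonzero.

We use logarithmic time $s=\ln t$. Fix an iteration $T$. For an integer $t>T$ and $s\in(\ln(t-1),\ln t]$, set $\sigma_i(s)=m_i(t)$ and $c(s)=\ln(1-\lambda_t)/\ln(1-1/t)$, so that $c(s)\to c$. The \emph{smoothed path} solves
\begin{equation}
\label{eq:ode}
p_i'=c(s)(\sigma_i-p_i),\qquad q_i'=p_i-q_i,\qquad h_i'=p_iu_i-h_i,\qquad v'=F-v,
\end{equation}
starting at $s=\ln T$ from the state $(p,\hat q,\hat h,\hat v)$ of the algorithm at iteration $T$. It is driven by the actual leaders, and its $p$-component interpolates the actual probabilities exactly. For $C_i=h_i-q_iv$, differentiation gives the basic identity
\begin{equation}
\label{eq:cov}
C_i'+C_i=p_i(1-p_i)\Delta_i+(p_i-q_i)(F-v).
\end{equation}
The left side expresses the lag, and the last term is the confounding.

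\begin{lemma}
\label{lem:track}
Let $E(s)=\max_i|\hat C_i(\lceil e^s\rceil)-C_i(s)|$. Almost surely, $E(s)=o(e^{-\gamma s})$ for every $\gamma<1/2$. Given the first $T$ iterations, $\sup_{s\geq\ln T}E(s)\to0$ in conditional probability as $T\to\infty$, uniformly over the histories.
\end{lemma}

Call a solution of \eqref{eq:ode} a \emph{$\xi$-solution} if $|c(s)-c|\leq\xi$ and the $\sigma_i$ are measurable $[0,1]$-valued functions such that, almost everywhere,
\begin{equation}
\label{eq:rule}
\sigma_i=1\ \text{ when } C_i>\xi,\qquad \sigma_i=0\ \text{ when } C_i<-\xi.
\end{equation}
An \emph{exact solution} is a $0$-solution. If $\xi\to0$ along a sequence, the games converge, and the initial states are bounded, then a subsequence of $\xi$-solutions converges on bounded intervals to an exact solution of the limiting game. This follows from the Arzel\`a--Ascoli theorem and weak compactness of the $\sigma_i$.

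Our counterexamples have the form $d=\frac12+\kappa f$ with $\kappa>0$ small. For them, we compute $F,u_i,\Delta_i,h_i,v,C_i$ and the sample versions from $f$ and the rescaled reward $(X-\frac12)/\kappa$. This changes neither the leaders nor the statements above.

\begin{lemma}
\label{lem:reach}
Fix a state $(p,q,h,v)$ with $0<p_i,q_i<1$ and $C_i\neq0$ for all $i$. There is $\kappa_0>0$, which can be chosen locally uniformly in $c$, with the following property. For $\kappa<\kappa_0$, any $\xi>0$ and all large $T$, some sequence of $T$ joint actions and rewards brings the algorithm within $\xi$ of that state. Any further automaton that copies the actions of automaton $i$ ends within $\xi$ of $(p_i,q_i,h_i)$.
\end{lemma}

Every finite sequence of actions and rewards has positive probability. The two lemmas therefore let us turn a robust deterministic cycle into an event of positive probability, as in the attainability arguments of \citet{benaim99}. They are proved in Appendix~\ref{S:lemmas}.

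\subsection{Main results}
\label{SS:main}

The first two theorems locate the threshold.

\begin{theorem}
\label{thm:conv}
Let $n\geq2$ and $\lambda_t=c/t+O(t^{-2})$, with $0<c<1/(2n)$. In every two-action game, $F(\pi(t))$ converges almost surely. If the game is generic, then $\pi(t)$ converges almost surely to an equilibrium.
\end{theorem}

\begin{theorem}
\label{thm:sharp}
There is an absolute constant $K_0$ such that, if $t\lambda_t\to c\in(0,1]$ and $nc\geq K_0$, then the following holds for a nonempty open set of two-action games with $n$ automata: with positive probability, $F(\pi(t))$ does not converge.
\end{theorem}

The next theorem shows that a team can keep choosing almost by tossing coins, although each member has an action that is better at every iteration.

\begin{theorem}
\label{thm:dom}
Let $t\lambda_t\to c\in(0,\infty)$ and $\delta\in(0,1/2)$. For every sufficiently large multiple $n$ of $4$, there is a two-action game such that
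\begin{enumerate}
\item[\rm(a)] every automaton has a strictly dominant action;
\item[\rm(b)] $d(a)$ is within $\delta$ of the fraction of automata that play their dominant action in $a$;
\item[\rm(c)] with positive probability, every automaton gives each of its actions a probability within $\delta$ of $1/2$ at all sufficiently late iterations.
\end{enumerate}
\end{theorem}

Finally, we allow any number of automata and actions.

\begin{theorem}
\label{thm:all}
Suppose $t\lambda_t\to c\in[0,\infty]$. If $c=0$ and $\sum_t\lambda_t=\infty$, then in every game the distance from $\pi(t)$ to the set of equilibria tends to zero almost surely. Otherwise, there is a game with strictly dominant actions in which this distance does not tend to zero in probability.
\end{theorem}

The sufficiency in Theorem~\ref{thm:all} is a two-time-scale argument of a familiar kind, and the substantial case of necessity is Theorem~\ref{thm:dom}. The details are in Appendix~\ref{S:all}.

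\subsection{Convergence when $nc<1/2$}
\label{SS:proofconv}

We prove Theorem~\ref{thm:conv} by showing that the downward variation of the average reward is at most $nc$ times its total variation, plus a constant. This is a small-gain argument in the spirit of \citet{zames66}.

Since $c<1/4$, we can fix $\gamma$ with $2c<\gamma<1/2$. Take the smoothed path from $T=1$. By Lemma~\ref{lem:track}, almost surely \eqref{eq:rule} holds for all large $s$ with $\xi=\xi(s)=e^{-\gamma s}$. The rest of the proof is deterministic.

We have $c(s)=c+O(e^{-s})$, so $\min\{p_i,1-p_i\}$ is at least a constant times $e^{-cs}$. Also $(q_i/p_i)'\leq1-(1-c(s))q_i/p_i$, so that $q_i\leq2p_i$ eventually. Likewise $1-q_i\leq2(1-p_i)$. Hence, for all large $s$,
\begin{equation}
\label{eq:pq}
|p_i-q_i|\leq\min\{p_i,1-p_i\}.
\end{equation}
Put $\phi=F-v=v'$ and $g_i=(\sigma_i-p_i)\Delta_i$, so that $F'=c(s)\sum_ig_i$. Let $\varpi_i$ be the probability of the current leader, namely $p_i$ if $\sigma_i=1$ and $1-p_i$ if $\sigma_i=0$. By \eqref{eq:cov} and \eqref{eq:pq},
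\begin{equation}
\label{eq:leader}
(2\sigma_i-1)(C_i'+C_i)/\varpi_i\leq g_i+|\phi|.
\end{equation}

Define the nonnegative, locally Lipschitz function
\[
G_i=\frac{(C_i-\xi)^+}{p_i}+\frac{(-C_i-\xi)^+}{1-p_i}.
\]
Where $|C_i|>\xi$, we have $G_i=(|C_i|-\xi)/\varpi_i$. There $\varpi_i$ is increasing and $\xi'+\xi>0$, so $G_i'+G_i$ is at most the left side of \eqref{eq:leader}. Where $|C_i|\leq\xi$, we have $G_i=G_i'=0$ almost everywhere. Thus, for almost every large $s$,
\begin{equation}
\label{eq:storage}
G_i'+G_i\leq g_i+|\phi|+r_i,\qquad r_i=\frac{|C_i'|+\xi}{\varpi_i}\,1\{|C_i|\leq\xi\}.
\end{equation}

The remainder $r_i$ is integrable. Indeed, $C_i'$ is bounded and Lipschitz by \eqref{eq:cov}. On $[k,k+1]$, let $\tilde C_i$ be $C_i$ truncated to $[-\xi(k),\xi(k)]$. Integration by parts gives
\[
\int_k^{k+1}(C_i')^2\,1\{|C_i|\leq\xi(k)\}\,ds=\int_k^{k+1}C_i'\,\tilde C_i'\,ds=O(\xi(k)).
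\]
By Cauchy--Schwarz, $\int_k^{k+1}r_i\,ds=O(e^{-(\gamma/2-c)k})$, which is summable.

Now let $G=c\sum_iG_i$. Sum \eqref{eq:storage} over $i$, and use $F'=\phi'+\phi$, to obtain
\begin{equation}
\label{eq:gain}
(\phi-G)'+(\phi-G)\geq-nc|\phi|-r
\end{equation}
from some time $s_0$ on, where $r\geq0$ is integrable. Since $G\geq0$, it follows that
\[
\phi^-(s)\leq O(e^{-s})+\int_{s_0}^se^{\tau-s}\{nc|\phi(\tau)|+r(\tau)\}\,d\tau.
\]
Therefore $\int_{s_0}^S\phi^-\leq nc\int_{s_0}^S|\phi|+O(1)$, uniformly in $S$. But $\int_{s_0}^S\phi=v(S)-v(s_0)$ is bounded, so
\[
\int_{s_0}^S|\phi|=\int_{s_0}^S\phi+2\int_{s_0}^S\phi^-\leq2nc\int_{s_0}^S|\phi|+O(1).
\]
As $2nc<1$, the function $\phi$ is integrable. It is also Lipschitz, so $\phi\to0$. Hence $v$ and $F$ converge.

Integrating \eqref{eq:gain} now shows that $G$ is integrable, and then so is $|C_i|\leq G_i+\xi$. Both $C_i$ and $C_i'$ are Lipschitz, so both tend to zero. By \eqref{eq:cov}, all limit points of $p$ belong to $\mathcal R$. The set of limit points is connected, so in a generic game it is a single point $p^\star$.

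Suppose that $p_i^\star=0$ and $\Delta_i(p^\star)>0$. By \eqref{eq:cov} and \eqref{eq:pq}, $C_i'+C_i$ eventually exceeds a positive multiple of $p_i$, and hence of $e^{-cs}$. Then $C_i>\xi$ eventually, which forces $p_i\to1$, a contradiction. The case $p_i^\star=1$ and $\Delta_i(p^\star)<0$ is symmetric. So $p^\star$ is an equilibrium. \qed

\subsection{Oscillation when $nc$ is large}
\label{SS:proofsharp}

Here we prove Theorem~\ref{thm:sharp} for $c\leq1/4$. The range $1/4\leq c\leq1$ is settled at the end of Section~\ref{SS:proofdom}.

The team consists of a fixed number $j$ of \emph{timers} and a \emph{crowd} of $n'=n-j$ automata. Starting near the profile in which everybody plays $0$, the timers move first and create a prize for the crowd. The crowd rushes past the prize, everybody retreats towards $0$, and the timers start again.

\medskip\noindent\textsc{Step 1: the game.}
Let $B=(j+1)/2$. For large $j$, the function
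\[
y\mapsto\int_0^yz(Be^{-z}-z-1)\,dz
\]
first increases and then decreases, and has one positive zero $y_\star$. This zero is simple, and $y_\star\sim(3B)^{1/3}$ as $j\to\infty$. Fix $j\geq5$ so large that
\begin{equation}
\label{eq:j}
y_\star<j-1,\qquad jBe^{-y_\star}<1/4,\qquad x_\star:=B^{1/(j-1)}<3/2.
\end{equation}
Put $K=n'c$ and $\ell=\sqrt K/c$. It suffices to treat all $K$ above an absolute constant. With $k$ the number of crowd members that play $1$, define
\[
f(a)=(\eps-k)\,\frac1j\sum_{i=1}^j\ell a_i+1\{k=1\}\prod_{i=1}^j(\ell a_i),
\]
where $1,\ldots,j$ are the timers and $\eps\geq0$ will be small. Write $x_i=\ell p_i$ for a timer, $\bar x$ for the mean of the $x_i$, and $y$ for the sum of the $p_i$ over the crowd. Then
\begin{align*}
F&=\bar x(\eps-y)+\prob\{k=1\}\textstyle\prod_lx_l,\\
\Delta_i&=(\ell/j)\bigl[\eps-y+j\,\prob\{k=1\}\textstyle\prod_{l\neq i}x_l\bigr]&&\text{for a timer},\\
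u_i&=\bar x(\eps-1-y+p_i)+\prob\{k-a_i=0\}\textstyle\prod_lx_l&&\text{for a crowd member}.
\end{align*}
The inequality $q_i\leq2p_i$ is preserved by \eqref{eq:ode} when $c(s)=c\leq1/4$, and it holds initially on all paths in Steps 2--4. So \eqref{eq:cov} gives
\begin{equation}
\label{eq:sign}
|C_i'+C_i-p_i(u_i-F)|\leq p_i|F-v|.
\end{equation}
When $q_i>0$ we write $Q_i=h_i/q_i$. Then $C_i=q_i(Q_i-v)$ and $Q_i'=(p_i/q_i)(u_i-Q_i)$.

\medskip\noindent\textsc{Step 2: a reference excursion.}
In Steps 2 and 3 we take $\eps=0$ and $c(s)=c$. Limits in these steps are as $K\to\infty$, and all bounds are uniform in $c\leq1/4$.

Start with all variables equal to zero. Prescribe $\sigma_i=1$ for the timers and $\sigma_i=0$ for the crowd. Then each $x_i$ equals $x=\ell(1-e^{-cs})$, while $y=F=v=0$. Continue until the first positive zero $s_0$ of
\[
J(s)=\int_0^se^{(1-c)\tau}\{x(\tau)^j-x(\tau)\}\,d\tau.
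\]
This zero is simple. Since $\int_0^{x_\star}(z^j-z)\,dz=0$, we have $s_0\sim x_\star/\sqrt K$ and $x(s_0)\to x_\star$.

At time $s_0$, set $\sigma_i=1$ for everybody. While $y$ is below a small constant, $F$ and $v$ are $O(y)$, a crowd member has $u_i\geq1$, and a timer has $\Delta_i\geq\ell y/j$. By \eqref{eq:sign}, every $C_i$ becomes positive immediately. From then on, follow \eqref{eq:rule} with $\xi=0$.

Use the time variable $r=K(s-s_0)$. For bounded $r$ we have $x\to x_\star$, $v=O(1/K)$, and $q_i/p_i=O(1/K)$ in the crowd. The derivative $dy/dr$ tends to $1$ or $0$ according to the crowd's leader. As $n'\geq4K$, the count $k$ is asymptotically Poisson with mean $y$. Thus \eqref{eq:cov} gives
\begin{align*}
n'K\,C_i&=x_\star\int_0^ry(Be^{-y}-y-1)\,dr+o(1)&&\text{for a crowd member},\\
jK\,C_i&=x_\star\int_0^ry(jBe^{-y}-1)\,dr+o(1)&&\text{for a timer},
\end{align*}
and the same approximations hold for the derivatives in $r$.

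In the limit, the crowd switches to leader $0$ at $r=y_\star$. After that $y=y_\star$, and the first integrand stays negative. The second integrand exceeds the first, so the timers have not yet switched. By \eqref{eq:j}, the second integrand is now a negative constant, so they switch at some finite $r_\star>y_\star$. Both zeros are simple. The same sequence of events therefore occurs for all large $K$, and all $C_i$ are negative on $[r_\star+1,r_\star+1+M]$ for any fixed $M$. Let $z_\star$ be the state at $r=r_\star+1$.

\medskip\noindent\textsc{Step 3: the retreat.}
Restart the clock at $z_\star$ and keep every $\sigma_i=0$. We check that all $C_i$ stay negative, so that this is an exact solution.

Every $p_i$ is proportional to $\rho=e^{-cs}$. Put $\zeta=x^{j-1}(1-y/n')^{n'-1}$. Uniformly in $\rho\in(0,1]$,
\[
\zeta=\{1+o(1)\}B\rho^{j-1}e^{-\rho y_\star}\leq1/(3j),
\]
by \eqref{eq:j}. Hence $L:=-F=xy(1-\zeta)$ is of order $\rho^2$, and $v=O(\rho^2)$. A timer has $\Delta_i\leq-\ell y/(2j)$. Since $\ell\to\infty$, \eqref{eq:sign} shows that its $C_i$ stays negative.

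A crowd member has $\Delta_i\leq-x(1-\zeta)<0$. So all $\Delta_i$ are negative, and $L$ is decreasing in time. Moreover, for a crowd member,
\[
-u_i=x(y+1-p_i-\zeta)\geq(1+\beta)L,\qquad\beta=1/(3y_\star).
\]
Let $I(s)=\int_0^se^{(1-c)\tau}d\tau$ and $\bar L(s)=I(s)^{-1}\int_0^se^{(1-c)\tau}L(\tau)\,d\tau$. Because $L$ decreases, $\bar L(s)$ is at least the average of $L$ over $[0,s]$ with weight $e^\tau$. In particular $\bar L(s)$ is at least a constant times $e^{-s}$. As $v(0)=O(1/K)$, we get
\[
v(s)\geq-\{1+O(1/K)\}\bar L(s).
\]
On the other hand,
\begin{equation}
\label{eq:Q}
Q_i(s)=\frac{\vartheta_iQ_i(0)+\int_0^se^{(1-c)\tau}u_i(\tau)\,d\tau}{\vartheta_i+I(s)},\qquad\vartheta_i=\frac{q_i(0)}{p_i(0)}.
\end{equation}
Here $\vartheta_i=O(1/K)$ and $Q_i(0)<v(0)$. For $s\geq M/K$ and $K\geq M$, both $I$ and $I\bar L$ are at least a constant times $M/K$. Therefore
\[
Q_i(s)\leq-(1+\beta)\{1-O(1/M)\}\bar L(s)<v(s)
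\]
if $M$, and then $K$, are large. Step 2 covers $s\leq M/K$.

\medskip\noindent\textsc{Step 4: the return.}
Fix $c$ and a large $K$. Implied constants may now depend on them unless stated otherwise. Let $F_\star<0$ be the value of $F$ at $z_\star$. We show that, for a small open ball $U$ about $z_\star$ and small $\eps>0$, every exact solution from $\overline U$ comes close to $p=0$ and then returns to $U$. We take $U$ and $\eps$ small enough that $F<F_\star/2$ on $\overline U$.

As long as all leaders are $0$, formula \eqref{eq:Q} applies to every automaton. Put $b=(1-c)/(1-2c)$ and note that $e^{-(1-c)s}\leq\rho^3$. Uniformly over initial states near $z_\star$, we obtain $F,v=O(\rho^2+\eps\rho)$ and
\begin{equation}
\label{eq:late}
Q_i-v=O(\rho^2+\eps\rho)+
\begin{cases}
(\ell/j)(\eps-by)&\text{for a timer},\\
-b\bar x&\text{for a crowd member}.
\end{cases}
\end{equation}
Define $s_\eps$ by $b\,y(0)e^{-cs_\eps}=\eps$. By \eqref{eq:late}, there is a fixed $s_1$ such that, for each $\eta>0$ and all sufficiently small $\eps$, all $C_i$ are negative on $[s_1,s_\eps-\eta]$. By Step 3 and continuity, they are negative on $[0,s_1]$ too, if $U$ and $\eps$ are small. This fixes $U$.

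Move the time origin to $s_\eps$ and take $\eta$ small. At time $-\eta$, as $\eps\to0$, every $p_i$ is of order $\eps$, $q_i/p_i\to1/(1-c)$, $Q_i=O(\eps)$ and $v=O(\eps^2)$. For a timer, $C_i/p_i=O(\eps\eta)$. We follow the solution until slightly after $s_0$. On this interval $x_i\leq2$, and no $p_i$ can fall to less than half of an earlier value.

While the crowd keeps leader $0$, we have $y\leq\eps(1-c/2)$. So a timer has
\[
\Delta_i\geq\frac{\ell c\eps}{2j}=\frac{\eps\sqrt K}{2j}.
\]
Meanwhile $|F|$ and $|v|$ are at most $\eps$ times a constant depending only on $j$. For large $K$, \eqref{eq:sign} gives $C_i'+C_i\geq\eps p_i$. Hence each timer has leader $1$ from time $O(\eta)$ onward, and $x_i$ is within $O(\eta+\eps)$ of its reference value.

The crowd does keep leader $0$ until nearly $s_0$. While $\bar x\leq1/2$, its members have $u_i\leq-\bar x/2$, whereas $F,v=O(\eps\bar x)$. So $C_i$ stays negative by \eqref{eq:sign}. Beyond this initial stretch, and as long as the crowd has not switched, $v\to0$ and
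\[
Q_i(s)\to(1-c)e^{-(1-c)s}J(s)
\]
uniformly, when first $\eps\to0$ and then $\eta\to0$. The limit is negative on $(0,s_0)$. Thus, given $\eta'>0$, we can ensure that no crowd member switches before $s_0-\eta'$, and that $C_i/p_i=O(\eta')$ at that time.

From $s_0-\eta'$ on, while $y$ is below a small constant, a crowd member has $u_i\geq1$ and a timer has $\Delta_i\geq(\ell/j)(\eps+y)$. Also $|F|$ and $|v|$ are at most $\eps+y$ times a constant depending only on $j$. By \eqref{eq:sign}, the timers keep leader $1$, and each crowd member has $C_i'+C_i\geq p_i/2$. So the whole crowd has leader $1$ from time $s_0+O(\eta')$ until $y$ reaches that constant.

It follows that, at a fixed time slightly after $s_0$, the state tends to the reference state of Step 2 as $\eps\to0$, uniformly over the solutions from $\overline U$. From that reference state the exact solution with $\eps=0$ is unique, because $C_i'\neq0$ at every later zero of $C_i$. By the compactness property in Section~\ref{SS:prelim}, all our solutions go on to enter $U$ if $\eps$ is small. Fix such an $\eps>0$.

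\medskip\noindent\textsc{Step 5: the algorithm.}
We have found $S_0<\infty$ such that every exact solution from $\overline U$ first visits $\{F>F_\star/4\}$ and then enters $U$ at a time in $[1,S_0]$. Both target sets are open. By compactness, the same is true of all $\xi$-solutions for some $\xi>0$, and for all games sufficiently close to $f$. Such solutions alternate forever between $\{F<F_\star/2\}$ and $\{F>F_\star/4\}$.

Choose $\kappa$ so small that $d=\frac12+\kappa f$ takes values in $(0,1)$ and Lemma~\ref{lem:reach} applies to $z_\star$. For large $T$, the algorithm is in $U$ at iteration $T$ with positive probability. By Lemma~\ref{lem:track}, its smoothed path is then a $\xi$-solution forever with conditional probability at least $1/2$. This proves Theorem~\ref{thm:sharp} for $c\leq1/4$.

\subsection{Failure despite dominant actions}
\label{SS:proofdom}

We now prove Theorem~\ref{thm:dom}. The mean probabilities of two groups of automata will travel around a polygon, as in the cycle of \citet{shapley64} for fictitious play. Here each turn is caused by a brief drop in the common reward, which one group attributes to its own recent choices.

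\medskip\noindent\textsc{Step 1: a reference cycle.}
Let $\omega>0$ be small and put $r=s/\omega$. Define two square waves with values in $\{0,1\}$. The wave $\sigma^1$ equals $1$ for $-3<r<3$ and switches at $r\in3+6\mathbb Z$. The wave $\sigma^2$ equals $1$ for $0<r<2$ and switches at $r\in2\mathbb Z$. List all the switching times in order as $s_\nu$. Put $\mu_\nu=6\omega$ when $\sigma^1$ switches and $\mu_\nu=4\omega$ when $\sigma^2$ switches.

Let $(p^k,q^k,h^k,v)$, $k=1,2$, be the periodic solution of \eqref{eq:ode} with these inputs, with $c(s)=c$, and with both $F$ and $u$ replaced by the measure that has mass $-\mu_\nu$ at each $s_\nu$. Let $Y_k(r)$ be the triangle wave with mean zero and slope $2\sigma^k-1$. Then, uniformly as $\omega\to0$,
\begin{equation}
\label{eq:expand}
\begin{gathered}
p^k=\tfrac12+\tfrac12c\omega Y_k+O(\omega^2),\qquad q^k=\tfrac12+O(\omega^2),\\
v=-3+O(\omega),\qquad C^k=\tfrac12c\omega^2\Gamma_k+O(\omega^3).
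\end{gathered}
\end{equation}
Here $\Gamma_k(r+6)=-\Gamma_k(r)$, and $\Gamma_k$ has derivative $3Y_k$ in $r$ and a jump $-(\mu_\nu/\omega)Y_k$ at each $s_\nu$.

To verify \eqref{eq:expand}, note that $v$ has mean $-3$ and variation $O(\omega)$ over a period. Each of $p^k-\frac12$, $q^k-\frac12$ and $C^k$ changes sign when $r$ is increased by $6$, and so equals $-\frac12$ times its increment over that interval. Applying this in turn to \eqref{eq:ode} and to \eqref{eq:cov}, in which the $\Delta_i$ term is absent, gives the other three estimates.

Direct integration yields $\Gamma_2=(2\sigma^2-1)(1+3Y_2^2)/2$ and
\[
\Gamma_1(r)=
\begin{cases}
(3r^2+7)/2&\text{if }|r|<2,\\
(3r^2-9)/2&\text{if }2<|r|<3.
\end{cases}
\]
So $(2\sigma^k-1)\Gamma_k\geq1/2$. For small $\omega$, therefore,
\begin{equation}
\label{eq:margin}
(2\sigma^k-1)C^k\geq c\omega^2/8
\end{equation}
between the switching times, and for the one-sided limits at those times.

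The curve $(p^1,p^2)$ is a closed polygon with corners $P_\nu$. After centering and rescaling, it tends to the polygon with corners
\[
(0,-1),\ (2,1),\ (3,0),\ (2,-1),\ (0,1),\ (-2,-1),\ (-3,0),\ (-2,1).
\]
Each of these lies only on its two adjacent edges. Fix $\omega$ so small that the same is true of the $P_\nu$, that \eqref{eq:margin} holds, and that $|p^k-\frac12|<\delta/2$.

\medskip\noindent\textsc{Step 2: the game.}
At $s_\nu$ one coordinate \emph{turns}, and we call the other, say $k$, the \emph{steady} coordinate. For $P$ near $P_\nu$, let
\[
\Theta_\nu(P)=\frac1c\ln\frac{\sigma^k(s_\nu)-P_\nu^k}{\sigma^k(s_\nu)-P^k}.
\]
This is the time since the steady coordinate passed $P_\nu^k$. Choose Lipschitz cutoffs $\chi_\nu$ with values in $[0,1]$ that equal $1$ near $P_\nu$ and have small disjoint supports avoiding the nonadjacent edges. Let $\psi(x)=6x(1-x)$ on $[0,1]$, and $\psi=0$ elsewhere. For a small width $w>0$, sum over the eight corners to define the Lipschitz function
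\[
\Phi(P)=\sum_\nu\mu_\nu\chi_\nu(P)\,w^{-1}\psi\bigl(\Theta_\nu(P)/w\bigr).
\]

Split the team into two equal groups. In each group, designate action $1$ for half of the members and action $0$ for the other half. Let $S(a)$ be the fraction of the team that plays its designated action, and let $\bar a_k$ be the mean action in group $k$. Define
\[
d(a)=\tfrac12+\kappa f(a),\qquad f(a)=\frac{1-\delta}{\kappa}\bigl\{S(a)-\tfrac12\bigr\}-\Phi(\bar a_1,\bar a_2).
\]
A switch to the designated action raises $S$ by $1/n$ and changes one $\bar a_k$ by $2/n$. So (a) and (b) hold, and $0<d<1$, if $\kappa\leq1$ is small enough in terms of $\Phi$ and $\delta$. We also require that Lemma~\ref{lem:reach} apply to the two-automaton reference state at time $s=\omega$. None of these requirements involves $n$.

\medskip\noindent\textsc{Step 3: stability.}
Let $F^\circ(p)$ be the formula for $f$ evaluated at $p$, with $S$ and the group means extended affinely. The \emph{simplified system} is \eqref{eq:ode} with $c(s)=c$ and with $F^\circ$ in place of $F$ and every $u_i$. Let $D$ be the largest value of $|p_i-p_{i'}|$ over pairs in the same group. Because the designations are balanced,
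\begin{equation}
\label{eq:cancel}
|F^\circ+\Phi(\bar p_1,\bar p_2)|\leq D/\kappa.
\end{equation}

Take $0<\xi\leq\kappa w/4$. Consider a solution of the simplified system that obeys \eqref{eq:rule}, with each automaton starting within $\xi$ of its group's reference state at time $\omega$. We claim that, for small $w$, it travels around the polygon forever, at distance $O(w)$. Constants in this step are independent of $w$, $\kappa$, $\xi$ and $n$.

Define $\tau_\nu$ successively as the next time when the mean of the steady group for corner $\nu$ reaches its value at $P_\nu$. Say that the solution is \emph{in step} as long as the following two conditions hold:
\begin{itemize}
\item $D\leq4\xi$;
\item on each $(\tau_\nu,\tau_{\nu+1})$, and likewise on the initial edge, every $\sigma_i$ has the value of its group's square wave on the corresponding edge, except that the turning group is unrestricted during $[\tau_\nu,\tau_\nu+w]$.
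\end{itemize}
We derive three estimates that hold while the solution is in step.

\emph{The group means.} Let $\eps_\nu$ be the deviation of the turning group's mean at $\tau_\nu$ from its value at $P_\nu$. Let $W_\nu=|\sigma^k(s_\nu)-P_\nu^k|$ for the steady coordinate $k$, and put $b_\nu=e^{-c(s_{\nu+1}-s_\nu)}\leq e^{-c\omega}$. The unrestricted interval has the same effect as changing $\eps_\nu$ by $O(w)$.

If the same group turns next, then $\eps_{\nu+1}=b_\nu\eps_\nu+O(w)$ and $W_{\nu+1}=b_\nu W_\nu$. Otherwise, the group that has just turned becomes the steady one. To first order, the travel time then changes by $b_\nu|\eps_\nu|/(cW_{\nu+1})$, during which the other group moves at speed $cb_\nu W_\nu$. In both cases,
\[
W_{\nu+1}|\eps_{\nu+1}|\leq b_\nu^2\,W_\nu|\eps_\nu|+O(\eps_\nu^2+w).
\]
Induction gives $\eps_\nu=O(w)$ and $\tau_{\nu+1}-\tau_\nu=s_{\nu+1}-s_\nu+O(w)$. Thus each $p_i$ is within $O(w)$ of its reference value, when $\tau_\nu$ is aligned with $s_\nu$. By \eqref{eq:cancel} and the definition of $\Phi$,
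\[
F^\circ=-\mu_\nu w^{-1}\psi\bigl((s-\tau_\nu)/w\bigr)+O(w)\qquad\text{on }[\tau_\nu,\tau_{\nu+1}].
\]

\emph{The covariances.} The variables $q_i$, $h_i$ and $v$ solve scalar linear equations with inputs $p_i$, $p_iF^\circ$ and $F^\circ$. Compare their values at $\tau_\nu$ with the reference values just before $s_\nu$. From one corner to the next, each deviation is multiplied by at most $e^{-\omega/2}$ and increased by $O(w)$. So the deviations remain $O(w)$.

Consequently, outside the intervals $[\tau_\nu,\tau_\nu+w]$, a member $i$ of group $k$ has $C_i$ within $O(w)$ of a value of $C^k$ on the current edge. Inside such an interval,
\begin{equation}
\label{eq:inside}
C_i(s)=C^k(s_\nu-)+\{C^k(s_\nu+)-C^k(s_\nu-)\}\int_0^{(s-\tau_\nu)/w}\psi(x)\,dx+O(w).
\end{equation}
By \eqref{eq:margin}, every restricted leader is the required one, with $|C_i|\geq c\omega^2/16$.

\emph{The spread.} For $i$ and $i'$ in the same group, the linear equations and $D\leq4\xi$ give $|C_i-C_{i'}|=O(\xi)$. So $\sigma_i\neq\sigma_{i'}$ is possible only when $|C_i|=O(\xi)$. This happens only while their group is turning, and then \eqref{eq:inside} confines $(s-\tau_\nu)/w$ to a fixed compact subset of $(0,1)$.

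The reference jump $-\mu_\nu(p^k-q^k)$ is nonzero at such a corner. Hence $C_i'=(p_i-q_i)(F^\circ-v)-C_i$ has a fixed sign and is of order $1/w$ at these times. The leaders of $i$ and $i'$ therefore differ for a time $O(w\xi)$ at each corner. Since differences in $p$ decay at rate $c$, we get
\[
D\leq2\xi+O(w\xi)\leq3\xi.
\]

Both conditions for being in step thus hold with a strict margin. By continuity, there is no first time at which they fail. This proves the claim. Fix $w$, then $\kappa$, and then $\xi$.

\medskip\noindent\textsc{Step 4: the algorithm.}
For independent actions, $S(a)$ and the $\bar a_k$ have standard deviation $O(n^{-1/2})$. Hence, uniformly in $p$,
\[
F=F^\circ+O(n^{-1/2}),\qquad p_iu_i=p_iF^\circ+O(n^{-1/2}).
\]
Given a $\xi_0$-solution of \eqref{eq:ode}, solve the simplified system with the same initial state and the same functions $\sigma_i$. The two versions of $p_i$ differ by at most $\xi_0/c$. By the linear equations, all the other variables differ by $O(\xi_0+n^{-1/2})$, uniformly in time and with a constant independent of $n$. For small $\xi_0$ and large $n$, the simplified solution therefore obeys \eqref{eq:rule} with tolerance $\xi$.

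For such $n$ and large $T$, Lemma~\ref{lem:reach} gives the initial state of Step 3 with positive probability, by letting each group copy one automaton. By Lemma~\ref{lem:track}, the smoothed path is then a $\xi_0$-solution forever with conditional probability at least $1/2$. Step 3 now gives (c), and Theorem~\ref{thm:dom} is proved. \qed

\medskip
It remains to finish Theorem~\ref{thm:sharp}. On the event just constructed, $F$ does not converge, since it has a dip of fixed depth at every corner. Step 4 tolerates small changes in $d$ and in $\lim t\lambda_t$, of a size independent of $n$. By compactness, a single lower bound on $n$ therefore suffices for all $c\in[1/4,1]$. If $n$ is not a multiple of $4$, add up to three automata on which $d$ does not depend. Enlarging $K_0$ completes the proof. \qed

\section{Discussion}
\label{S:discuss}

For one automaton, the restriction on $\theta$ in \eqref{eq:lambda} ensures that every action is sampled often enough. A team faces a second restriction, because the confounding terms of its members add up. For two-action teams, the rule $\theta>e^{-1/(2n)}$ controls their sum and needs no knowledge of the payoffs. Theorem~\ref{thm:sharp} shows that its dependence on $n$ has the right order.

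This restriction limits the speed of learning. Under \eqref{eq:lambda}, every action retains probability at least a constant times $t^{-c}$. A choice of $\theta$ that is safe for all $n$-member teams can therefore approach a pure equilibrium no faster than order $t^{-K_0/n}$. By Theorem~\ref{thm:all}, a schedule of the kind considered there that is safe for every $n$, such as $\lambda_t=1/\{(t+2)\ln(t+2)\}$, has no polynomial rate at all.

Several points are not settled here. We have not determined the best constants in the threshold, or estimated the failure probabilities beyond showing that they are positive. Theorem~\ref{thm:conv} does not exclude convergence to a mixed equilibrium. Its proof also relies on the fact that an automaton with two actions changes its leader only when all its estimates are nearly tied. With three or more actions this is false, and we do not know whether some positive $c$ depending only on the size of the game is then safe.

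\appendix

\section{Proofs of Lemmas \ref{lem:track} and \ref{lem:reach}}
\label{S:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
By \eqref{eq:ode},
\[
t\,h_i(\ln t)=T\hat h_i(T)+\int_T^t(p_iu_i)(\ln t')\,dt'.
\]
The conditional mean of $\alpha_i(t)X(t)$ is $p_iu_i$ evaluated at $\pi(t-1)$. This differs by $O(1/t)$ from the integrand on $(t-1,t]$. Hence $t\{\hat h_i(t)-h_i(\ln t)\}$ is a martingale with bounded increments, started from zero at $T$, plus $O(\ln t)$. The same holds for $q_i$ and $v$.

For $\gamma'\in(0,1/2)$, Azuma's inequality bounds the conditional probability that one of these martingales exceeds $t^{1-\gamma'}$ in absolute value for some $t\geq T$ by
\[
2(2n+1)\sum_{t\geq T}\exp(-bt^{1-2\gamma'}),
\]
with $b>0$ independent of the history. The series converges. Since $C_i$ changes by $O(1/t)$ between $\ln(t-1)$ and $\ln t$, both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
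Define $\beta_i\in(0,1)$ by $p_i=1-\beta_i^c$ if $C_i>0$, and by $p_i=\beta_i^c$ if $C_i<0$. Put $\gamma_i=C_i/(1-\beta_i)$. Generate an auxiliary history of length $T$ with independent iterations. The actions $\alpha_i(t)$ are independent Bernoulli variables with means $q_i$, and the reward has conditional mean
\[
\frac12+\kappa\Bigl\{v+\sum_i\pm\gamma_i\frac{\alpha_i(t)-q_i}{q_i(1-q_i)}\Bigr\}.
\]
The $i$th sign is minus for $t\leq\beta_iT/2$ and plus afterwards. This mean lies in $(0,1)$ for small $\kappa$, locally uniformly in $c$.

Let $T\to\infty$ and $t=\lfloor xT\rfloor$. By the law of large numbers, $\hat q_i(t)\to q_i$, $\hat v(t)\to v$, and
\[
x\,\hat C_i(t)\to
\begin{cases}
-\gamma_ix&\text{if }x\leq\beta_i/2,\\
\gamma_i(x-\beta_i)&\text{if }x>\beta_i/2,
\end{cases}
\]
in probability, uniformly on compact subsets of $(0,1]$. In particular $\hat C_i(T)\to C_i$. In the limit, the leader switches once, at $x=\beta_i$, to the action indicated by the sign of $C_i$. Since $\prod_{xT<t\leq T}(1-\lambda_t)\to x^c$, the final probability of action $1$ tends to $p_i$. Some realization of the auxiliary history therefore has the required property. The conclusion does not depend on how ties are broken, so it also holds for copies of automaton $i$.
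\end{proof}

\section{Schedules that work for every team}
\label{S:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose that $t\lambda_t\to0$ and $\sum_t\lambda_t=\infty$. Fix an action $a$ of automaton $i$. Write $p(t)$ for its probability and $u(t)=F(e_a,\pi_{-i}(t))$ for its current expected reward. For large $t'\leq t$, we have $p(t)\geq p(t')\sqrt{t'/t}$. So $\sum_tp(t)=\infty$, and the martingale strong law gives
\[
\dhat_{ia}(t)=\frac{\sum_{t'<t}p(t')u(t')}{\sum_{t'<t}p(t')}+o(1)\qquad\text{almost surely}.
\]
For $\beta\in(0,1)$, the same inequality shows that the times $t'\leq\beta t$ carry a fraction at most $2\sqrt\beta/(1-\beta)+o(1)$ of the weight. On $[\beta t,t]$, the sum of the step sizes tends to zero, and so does the variation of $u$. Letting $\beta\to0$ gives $\dhat_{ia}(t)-u(t)\to0$.

Let $\Lambda(\pi)=\sum_i\{\max_aF(e_a,\pi_{-i})-F(\pi)\}$. This function is nonnegative and Lipschitz, and it vanishes exactly at the equilibria. Taylor expansion now gives
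\begin{equation}
\label{eq:ascent}
F(\pi(t))-F(\pi(t-1))=\lambda_t\{\Lambda(\pi(t-1))+o(1)\}.
\end{equation}
By Sard's theorem on each face, the values of $F$ at equilibria form a compact null set. On the preimage of a closed interval that avoids this set, $\Lambda$ is bounded away from zero. So $F(\pi(t))$ crosses such an interval downward only finitely often, and therefore converges.

If $\Lambda(\pi(t))\geq2\eta>0$ infinitely often, then after each such time $\Lambda\geq\eta$ on a stretch whose step sizes sum to at least a fixed positive amount. By \eqref{eq:ascent}, this contradicts the convergence of $F(\pi(t))$. Hence $\Lambda(\pi(t))\to0$, which proves sufficiency.

For necessity, the case $0<c<\infty$ is Theorem~\ref{thm:dom}. In the remaining cases, take one automaton with two actions of different means. If $\sum_t\lambda_t<\infty$, both probabilities stay bounded away from zero. If $c=\infty$, then $\sum_t\prod_{t'\leq t}(1-\lambda_{t'})<\infty$. With positive probability, the better action fails at iteration $1$ and the worse action succeeds at iteration $2$. Until it is tried again, the better action is not the leader, so its probabilities are summable. Hence, with positive probability, it is never tried again and its probability tends to zero.
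\end{proof}

\end{document}
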